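# AN EXACT TRADE-OFF BETWEEN MEMORY AND OBSERVATIONS IN THE DYNAMIC ROBBINS-MONRO PROBLEM WITH AN ORTHOGONAL JACOBIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M_n(x)=D(x-\theta_n)$, where $D$ is an unknown orthogonal $k\times k$ matrix. The root $\theta_n$ follows a known scalar trend, and both its drift and the errors of observation are bounded by $\delta_n$. Let $\lambda\ge1$ be the limiting factor by which an uncorrected error, measured in units of $\delta_n$, grows in one step. We consider all procedures that take $N$ observations per step and compute their corrections from these and from $B$ stored bits. The Newton-Raphson version of the dynamic Robbins-Monro procedure has $N=2k+1$ and $B=0$.

For fixed $\lambda>1$ and $N\ln(2N)=o(k)$ we prove a sharp threshold at $BN=\frac12k^2\log_2\lambda$. Above it, the best limiting tracking error, in units of $\delta_n$, is bounded independently of $k$. Below it, this error is at least exponential in $k/N$. For $\lambda=1$ the best error is of order $k^2/(BN)$ when $Ck\ln k\le B\le k^2/(8N)$. For general matrices of bounded condition number, the same threshold holds up to a bounded number of bits per matrix entry. The lower bounds hold even for exact observations.

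## 1. INTRODUCTION

The subject of this paper is the cost of following a moving root when the direction to the root is unknown. Dupač [5] adapted the Robbins-Monro procedure [14] to a moving root. Uosaki [20] admitted non-linear trends, and Sorour [17] treated them in $R^k$ under a sign condition on $\langle x-\theta_n,M_n(x)\rangle$. Following Ruppert [15], Sorour [18] removed the sign condition by using

$$X_{n+1}=X_n^*-an^{-1}F_n^tY_n,\qquad X_n^*=g_n(X_n). \tag{1.1}$$

Here $g_n$ is the trend, $Y_n$ is an observation at $X_n^*$, and $F_n$ is a difference estimate of the Jacobian. The matrix $F_n$ costs $2k$ further observations in every step and is then discarded. Adaptive procedures such as that of Wei [21] instead store a $k\times k$ matrix.

We ask how far the number of observations in (1.1) can be reduced with a given amount of memory. We study linear regression functions with a scalar trend and bounded disturbances. For an orthogonal Jacobian and fixed $\lambda>1$, an error bound independent of the dimension becomes possible at

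$$(\text{stored bits})\times(\text{observations per step})=\tfrac12k^2\log_2\lambda , \tag{1.2}$$

provided $N\ln(2N)=o(k)$ (Theorem 4.1). Theorem 4.2 gives the order of the best error for $\lambda=1$. Theorem 4.3 shows that the coefficient $\frac12$ of $\log_2\lambda$ persists for general well-conditioned matrices, although they have twice as many parameters. Without memory, the $2k+1$ observations of (1.1) cannot be replaced by $o(k)$ if the error is to stay bounded in $k$ (Corollary 4.4). The lower bounds apply in particular to problems that satisfy all the model assumptions of [18].

Recent tracking bounds, such as [3] and [8], rely on strong convexity or contraction. Closest to our lower bound is the theorem of Dereziński, Epperly and Meyer [4]: without the transpose, a perfectly conditioned linear system needs order $k$ matrix-vector products. There nothing about the matrix is stored beforehand. Corollary 4.5 determines what stored information is worth.

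The discrete counterpart is the inversion of a permutation with advice, for which Hellman [7] and Yao [23] determined the trade-off up to logarithmic factors. Memory lower bounds are also known for regression [16] and convex optimization [10]. The data-rate theorem [12] counts bits transmitted about the state, whereas here the observations are received in full. We know of no earlier form of (1.2).

Several ideas in the proofs are borrowed. Running an algorithm on many inputs with the same advice is a standard device; see [2]. The independent beta variables of Lemma 4.6 are of the kind found by Killip and Nenciu [9]. The volume estimate in Lemma 4.8(i) is an elementary relative of Widom's theorem on arcs [22], and Lemma 4.8(ii) uses a block form of Trotter's reduction [19]. Our recursion (3.3) is of Popov's type [13], and its design through Faber polynomials follows the theory of semi-iterative methods [6].

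## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** Let $k\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mu$ for the Haar probability on the orthogonal group $O(k)$. For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of $k\times k$ matrices with singular values in $[1/\kappa,1]$. Thus $\mathcal D_1=O(k)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

**2.2 :** The regression functions are $M_n(x)=D(x-\theta_n)$, with $D\in\mathcal D_\kappa$ unknown. The initial estimate satisfies $\|X_1-\theta_1\|\le1$.

**2.3 :** The root moves by

$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad g_n(x)=\sqrt{\gamma_n}\,x,\qquad\|v_n\|\le\delta_n .$$

The positive numbers $\gamma_n,\delta_n$ are known, and

$$\sqrt{\gamma_n}\,\delta_{n-1}/\delta_n\longrightarrow\lambda\in[1,\infty). \tag{2.1}$$

For example, let $\gamma_n=1$. Then $\delta_n=n^{-2}$ gives $\lambda=1$, and $\delta_n=\lambda^{-n}$ gives any $\lambda>1$. Both motions are allowed in [18]. The choice $\gamma_n=\lambda^2>1$, $\delta_n=\delta$ is an expanding trend, which is excluded there.

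**2.4 :** An observation at $x$ in step $n$ equals $M_{n+1}(x)+\xi$, where $\|\xi\|\le\delta_n$. The drifts and errors may be random, independently of any randomization used by the procedure.

**2.5 :** We use the following standard facts.

i) A subset of the unit ball of a $d$-dimensional normed space contains an $\eta$-net of at most $(1+2/\eta)^d$ points.

ii) If a random choice serves each of $L$ objects with probability at least $p$, then some $1+\lfloor p^{-1}\ln L\rfloor$ choices serve them all.

iii) For $f\ge0$ we have $E_{\mathbb P}f\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln E_{\mathbb Q}e^f$, where KL is relative entropy.

iv) If $G$ is uniform in a ball centred at $0$ and $\mathcal C$ is symmetric and convex, then $\Pr(G+a\in\mathcal C)\le\Pr(G\in\mathcal C)$ for every $a$ (Anderson [1]).

v) A $p\times q$ matrix of independent standard normal variables has expected norm at most $\sqrt p+\sqrt q$.

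## 3. THE PROCEDURES

**3.1 :** A *$(B,N)$-procedure* enters step $n$ with a memory state $S_n$ from a set of at most $2^B$ elements. It takes $N$ observations, at points $X_n^*+h_{n,1},\dots,X_n^*+h_{n,N}$, and sets

$$X_{n+1}=X_n^*-U_n,\qquad X_n^*=g_n(X_n). \tag{3.1}$$

The offsets $h_{n,j}$, the correction $U_n$ and the state $S_{n+1}$ are arbitrary measurable functions of $n$, $S_n$, a random seed $\omega$, and the observations already taken in step $n$. Computation and storage within a step are free.

These functions do not read $X_n$, since otherwise its digits could store $D$. Whatever is to be read from $X_n$ must be counted in $S_n$. In this terminology (1.1) is a $(0,2k+1)$-procedure.

**3.2 :** Put $Z_n=X_n-\theta_n$. The *risk* of a procedure on $\mathcal D_\kappa$ is

$$\sup\ \limsup_{n\to\infty}\ \delta_n^{-1}\big(E\|Z_{n+1}\|^2\big)^{1/2}, \tag{3.2}$$

where the supremum is over everything allowed by 2.2–2.4. Let $\mathcal R_\kappa(B,N)$ be the infimum of the risk over all $(B,N)$-procedures.

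Divide $X_{n+1}$, $\theta_{n+1}$, $\delta_n$ and all vectors of step $n$ by $(\gamma_1\cdots\gamma_n)^{1/2}$. This preserves $B$, $N$, $\lambda$ and the risk. We therefore assume from now on that

$$\gamma_n=1,\qquad \delta_{n-1}/\delta_n\to\lambda .$$

**3.3 :** The following procedure will attain (1.2) for $D\in O(k)$. Let $0<\rho<r<\lambda^{-1/N}$. A calibration of fixed length, during which no corrections are made, selects from a finite list an orthogonal $K$ with $\|I-KD\|<2\rho$ (Lemmas 4.8 and 4.9).

Starting with a new step, number the later observations $i=1,2,\dots$, and let $n(i)$ be the step containing observation $i$. Put $x_1=\hat x_1=X_{n(1)}$, $y_0=y_{-1}=0$, and

$$x_{i+1}=x_i-K(y_i-\rho^2y_{i-1}),\qquad \hat x_{i+1}=x_{i+1}+\rho^2Ky_{i-1}. \tag{3.3}$$

If $i$ is the last index of step $n$, set $X_{n+1}=\hat x_{i+1}$.

The vector $y_i$ is a rounded measurement of the regression function at $x_i$. Let $i_0$ be the first index of the step. Observe $Y$ at $x_{i_0}$ and put $\tilde y_{i_0}=Y$. For each later $i$ in the step, observe $Y'$ at $x_{i_0}+2N(x_i-x_{i_0})$ and put $\tilde y_i=Y+(Y'-Y)/(2N)$. Define the known numbers

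$$\beta_1=1+2\sum_{n\le n(1)}\delta_n,\qquad\beta_i=\max(r\beta_{i-1},\delta_{n(i)}).$$

Let $y_i$ be a point nearest to $\tilde y_i$ in a fixed $(\beta_i/N)$-net, as in 2.5(i), of the ball of radius $8\beta_i/(r-\rho)^2$.

Since $x_{i_0}-X_n=-\rho^2Ky_{i_0-2}$, this procedure has the form (3.1). Between steps it stores the index of $K$ and the indices of the last two vectors $y_i$.

## 4. THE MAIN RESULTS

Assumptions 2.2–2.4 are in force throughout.

**Theorem 4.1 :** Let $\lambda>1$ and $0<\varepsilon<1$. There is $c=c(\lambda,\varepsilon)>0$ with the following properties.

i) If $N\le ck$ and $BN\le(1-\varepsilon)\frac12k^2\log_2\lambda$, then $\mathcal R_1(B,N)\ge e^{ck/N}$.

ii) If $N\ln(2N)\le ck$ and $BN\ge(1+\varepsilon)\frac12k^2\log_2\lambda$, then $\mathcal R_1(B,N)\le15/(1-\lambda^{-\varepsilon/4})$.

**Theorem 4.2 :** Let $\lambda=1$. If $B\ge Ck\ln k$ and $BN\le k^2/8$, then

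$$c\,\frac{k^2}{BN}\le\mathcal R_1(B,N)\le C\,\frac{k^2}{BN}.$$

**Theorem 4.3 :** Let $\lambda\ge1$, $\kappa\ge1$ and $k\ge4\lambda^2$. If

$$B\ge\frac{k^2}{2N}\log_2\lambda+Ck^2\ln(2\kappa),$$

then $\mathcal R_\kappa(B,N)$ is at most a constant depending only on $\lambda$ and $\kappa$.

Since $\mathcal R_\kappa\ge\mathcal R_1$, Theorem 4.1(i) supplies the corresponding lower bound.

**Corollary 4.4 :** For each fixed $\lambda\ge1$ we have $\mathcal R_1(0,2k+1)\le1$, whereas $\mathcal R_1(0,N)\to\infty$ if $k\to\infty$ and $N=o(k)$.

**Corollary 4.5 :** Suppose that $B$ bits about $D\in O(k)$ are stored before a vector $b$ is given. An algorithm then requests $T$ products of $D$ with vectors and outputs $x$. Let $\varrho$ be the infimum of the bounds on $\|b-Dx\|/\|b\|$ that can be guaranteed for all $D$ and $b\ne0$. If $2\le\tau=T+1\le k/2$, then

$$\frac12\exp\Big(-\frac{2\tau(\sqrt{B\ln2}+\sqrt k)^2}{k(k-\tau)}\Big)\le\varrho\le2\exp\Big(-\frac{2\tau(B\ln2-Ck)}{k^2}\Big).$$

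Thus, for $T=o(k)$ and $k=o(B)$, the best residual is within a factor 2 of $2^{-(2+o(1))\tau B/k^2}$.

We first prove two lemmas for the lower bounds, then three for the upper bounds.

**Lemma 4.6 :** Let $D$ be random in $O(k)$, let $V$ be a random element, and suppose that $\mathrm{KL}(\mathbb P_{D,V}\|\mu\otimes\mathbb P_V)\le J$. Let $G$ be uniform in the unit ball and independent of $(D,V)$. Put $b=a(V)+sG$, where $a$ is measurable and $s>0$. An algorithm knows $(V,G)$, adaptively requests the images under $D$ of $T$ vectors, and outputs $x$. If $2\le\tau=T+1\le k/2$, then

$$\big(E\|b-Dx\|^2\big)^{1/2}\ge\frac s2\exp\Big(-\frac{2\tau(\sqrt J+\sqrt k)^2}{k(k-\tau)}\Big). \tag{4.1}$$

**Proof :** Call the left side $\sigma$; we may assume that $\sigma$ and $J$ are finite. Let $m$ be the largest integer with $m\tau<k$. Run the algorithm $m$ times, with the same $(D,V)$ and independent copies $G_1,\dots,G_m$ of $G$. Let $b_i$ and $x_i$ be the target and the output of run $i$. Append $x_i$ to that run as a last request.

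Orthonormalize the requests successively to obtain $q_1,\dots,q_{m\tau}$. When a request lies in the span of the previous $q$'s, choose a new orthogonal unit vector by a fixed rule. Put $L_j=\mathrm{span}(Dq_1,\dots,Dq_j)$. For request $j$, belonging to run $i$, let

$$\ell_j=\ln\frac{\mathrm{dist}(b_i,L_{j-1})}{\mathrm{dist}(b_i,L_j)}\ge0,\qquad\text{and put}\qquad \Sigma=\sum_{j=1}^{m\tau}(k-j)\ell_j .$$

Consider first the law $\mathbb Q$ under which $D$ is Haar distributed and independent of $V$ and the $G_i$. Given $V$, the $G_i$ and $Dq_1,\dots,Dq_{j-1}$, the vector $q_j$ is determined, and $Dq_j$ is uniform on the unit sphere of $L_{j-1}^\perp$. Hence the variables $e^{-2\ell_j}$ are independent, with laws $\mathrm{Beta}(\frac{k-j}2,\frac12)$. All the distances are almost surely positive under $\mathbb Q$, and so also under $\mathbb P\ll\mathbb Q$.

The law $\mathrm{Beta}(\alpha,\frac12)$ stochastically dominates $\mathrm{Beta}(\alpha,1)$, since the ratio of their densities is increasing. Therefore $\mathbb Q((k-j)\ell_j>u)\le e^{-u}$, and $E_{\mathbb Q}e^{t\Sigma}\le(1-t)^{-k}$ for $0<t<1$. By 2.5(iii), under the true law,

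$$E\Sigma\le\inf_{0<t<1}\Big(\frac Jt+\frac k{1-t}\Big)=(\sqrt J+\sqrt k)^2. \tag{4.2}$$

Put $w_i=k-i\tau>0$. Under the true law, $G_i$ is independent of $(V,L_{(i-1)\tau})$. Let $\Pi$ project onto $L_{(i-1)\tau}^\perp$, which has dimension $d=w_i+\tau\ge w_i+2$. Then $\|\Pi G_i\|^2$ has law $\mathrm{Beta}(\frac d2,\frac{k+2-d}2)$, so

$$E\|\Pi G_i\|^{-2}=\frac{k}{d-2}\le \frac k{w_i}.$$

By 2.5(iv), applied to cylinders, and Jensen's inequality,

$$E\ln\mathrm{dist}(b_i,L_{(i-1)\tau})\ge\ln s-\tfrac12\ln(k/w_i).$$

Since $Dx_i\in L_{i\tau}$, it follows that

$$\ln(\sigma/s)\ge-\tfrac12\ln(k/w_i)-\sum_{j\text{ in run }i}E\ell_j .$$

Multiply by $w_i$ and sum over $i$, noting that $w_i\le k-j$ for $j$ in run $i$. With $w=\sum w_i$, concavity of the logarithm gives

$$\ln(\sigma/s)\ge-\tfrac12\ln(mk/w)-E\Sigma/w .$$

The trapezoid rule for the convex function $(k-\tau u)^+$ gives $w\ge k(k-\tau)/(2\tau)$. Hence $mk/w\le2k/(k-\tau)\le4$, and (4.2) yields (4.1). ∎

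**Lemma 4.7 :** Let a $(B,N)$-procedure have finite risk $\mathcal R$ on $O(k)$, and put $J=B\ln2+k\ln(5+5\lambda\mathcal R)$. For every integer $t\ge1$ with $\tau=tN+1\le k/2$,

$$\mathcal R\ge\frac{1+\lambda+\dots+\lambda^{t-1}}4\exp\Big(-\frac{2\tau(\sqrt J+\sqrt k)^2}{k(k-\tau)}\Big). \tag{4.3}$$

**Proof :** Take exact observations and $\theta_1=X_1$. Cut time into windows of $t$ steps. For the window $n,\dots,n+t-1$ draw new independent vectors $\zeta,\zeta'$, uniform in the unit ball, and put

$$v_n=\tfrac12\delta_n(\zeta+\zeta'),\qquad v_{n+j}=\tfrac12\delta_{n+j}\zeta\quad(1\le j<t).$$

Fix $\mathcal R'>\mathcal R$. For each $D$ we have $E\|Z_{n+1}\|^2\le\mathcal R'^2\delta_n^2$ from some $n$ on. Hence there is a set $\Omega\subset O(k)$ with $\mu(\Omega)\ge\frac12$ on which this holds from a common time on. Draw $D$ from $\mu$ conditioned on $\Omega$, and consider a sufficiently late window. Put

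$$W=D(Z_n-\tfrac12\delta_n\zeta'),\qquad V=(\omega,S_n,W),\qquad G=-D\zeta .$$

Then $G$ is uniform in the unit ball and independent of $(D,V)$. An observation with offset $h$ in step $n+j$ equals

$$W+\tfrac12(\delta_n+\dots+\delta_{n+j})G+D(h-U_n-\dots-U_{n+j-1}).$$

So an algorithm that knows $(V,G)$ can reproduce the window with $tN$ requests. At the end of the window,

$$DZ_{n+t}=W+sG-Dx,\qquad s=\tfrac12\sum_{j=0}^{t-1}\delta_{n+j},\qquad x=\sum_{j=0}^{t-1}U_{n+j}.$$

It remains to bound the information about $D$ in $V$. The procedure might have hidden such information in its own error, and the purpose of $\zeta'$ is to limit this. Given $(D,\omega,S_n,Z_n)$, the vector $W$ is uniform in a ball that contains a cube of side $\delta_n/\sqrt k$. Its conditional differential entropy is thus at least $k\ln(\delta_n/\sqrt k)$. Its unconditional entropy is at most $\frac k2\ln(2\pi eE\|W\|^2/k)$, and $E\|W\|^2\le(\mathcal R'\delta_{n-1}+\delta_n)^2$.

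The seed is independent of $D$, the state $S_n$ contributes at most $B\ln2$, and conditioning on $\Omega$ contributes at most $\ln2$. By the chain rule, and since $k\ge4$,

$$\begin{aligned}\mathrm{KL}(\mathbb P_{D,V}\|\mu\otimes\mathbb P_V)&\le(B+1)\ln2+\tfrac k2\ln(2\pi e)+k\ln(1+\mathcal R'\delta_{n-1}/\delta_n)\\&\le B\ln2+k\ln(5+5\mathcal R'\delta_{n-1}/\delta_n).\end{aligned}$$

Apply Lemma 4.6, whose left side is now at most $\mathcal R'\delta_{n+t-1}$. Divide by $\delta_{n+t-1}$, let $n\to\infty$, and let $\mathcal R'\downarrow\mathcal R$. ∎

**Lemma 4.8 :**

i) For $0<\rho<1$ there is a list of at most $C^k\rho^{-k^2/2}$ orthogonal matrices such that every $D\in O(k)$ has a member $K$ with $\|I-KD\|<2\rho$.

ii) Let $k^{-1/2}\le\rho\le\frac12$ and $\Gamma=4^{1/\rho^2}$. There is a list of at most $(C\kappa)^{2k^2}\rho^{-k^2/2}$ matrices with the following property. For every $D\in\mathcal D_\kappa$ there are a member $K$ and a matrix $P$ with $\|P\|\le1$, $\|P^{-1}\|\le\Gamma$ and $\|P(I-KD)P^{-1}\|<\rho$.

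**Proof :** (i) Let $Q$ be Haar distributed in $SO(k)$. Write its eigenvalues as $e^{\pm i\phi_j}$, $1\le j\le\lfloor k/2\rfloor$, with a further eigenvalue 1 if $k$ is odd. By Weyl's formula [11], the variables $s_j=\sin(\phi_j/2)\in[0,1]$ have density proportional to $f(s)\prod(1-s_j^2)^{-1/2}$. Here $f(s)=\prod_{j<l}(s_j^2-s_l^2)^2$, multiplied by $\prod s_j^2$ if $k$ is odd.

The measure $f(s)\,ds$ is homogeneous of degree $d=k(k-1)/2$, and $\|I-Q\|=2\max s_j$. Dropping the factors $(1-s_j^2)^{-1/2}\ge1$ and rescaling, we get

$$\Pr(\|I-Q\|\le2\rho)\ge\rho^dE\prod(1-s_j^2)^{1/2}\ge\rho^dE\prod(1-s_j^2)=\rho^d2^{-k}E\det(I+Q).$$

On $O(k)$, every non-empty principal minor has mean zero, by a change of sign of one row. So $\det(I+Q)$ has $\mu$-mean 1. It vanishes off $SO(k)$, and therefore

$$\mu\{Q:\|I-Q\|\le2\rho\}\ge2^{-k}\rho^d .$$

Use this with $\rho(1-1/k)$ in place of $\rho$, noting that $(1-1/k)^d\ge e^{-k/2}$. Apply 2.5(ii) to Haar distributed choices of $K$ and to a $(\rho/k)$-net of $O(k)$. The resulting list gives $\|I-KD\|\le2\rho-\rho/k$ for every $D$. Its size is at most

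$$1+2^ke^{k/2}\rho^{-d}k^2\ln(3k/\rho)\le C^k\rho^{-k^2/2},$$

because $d+1\le k^2/2$.

(ii) Let $A$ have independent normal entries with mean 0 and variance $1/k$. Split the coordinates into $m$ consecutive blocks of size $b=\lceil\rho^2k\rceil$, the last possibly smaller. Then $b\le2\rho^2k$, $m\le2\rho^{-2}$ and $mb\le2k$.

For $j=1,\dots,m-1$ in turn, let $A_j$ be the current $(k-jb)\times b$ submatrix below the $j$th diagonal block. Conjugate by an orthogonal map of the last $k-jb$ coordinates, depending only on $A_j$, that moves $A_j$ into block row $j+1$. The earlier block columns are unaffected, and the later ones remain independent and Gaussian. We obtain a matrix $H$ with $H_{jl}=0$ for $j>l+1$ and $\|H_{j+1,j}\|=\|A_j\|$. The $A_j$ and the blocks $H_{jl}$, $j\le l$, are independent Gaussian matrices with entries of variance $1/k$.

By 2.5(v), each $H_{jl}$ with $j\le l$ has norm at most $6\rho$ with probability at least $\frac12$. Also $\Pr(\|A_j\|\le4)\ge\frac12$. The Gaussian density increases under contraction towards 0, so

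$$\Pr(\|A_j\|\le4\rho)\ge\tfrac12\rho^{(k-jb)b}.$$

Since $\sum_j(k-jb)b\le k^2/2$, all blocks of $H$ have norm at most $6\rho$ with probability at least $2^{-k^2}\rho^{k^2/2}$.

On this event $\|A\|_F^2\le36\rho^2m^2b\le144k$. Conjugation by the block diagonal matrix with entries $2^{j-m}$ multiplies $H_{jl}$ by $2^{j-l}$. Summing over block diagonals bounds the norm of the result by $24\rho$. Thus $A/48$ belongs to the compact set

$$\mathcal N=\{\Delta:\ \|\Delta\|_F\le\sqrt k,\ \ \|P\Delta P^{-1}\|\le\rho/2\text{ for some }P\text{ with }\|P\|\le1,\ \|P^{-1}\|\le\Gamma\}.$$

The density of $A$ is at most $k^{k^2/2}$, so $\mathcal N$ has volume at least $(c/\sqrt k)^{k^2}\rho^{k^2/2}$.

For $D\in\mathcal D_\kappa$, the map $\Delta\mapsto(I-\Delta)D^{-1}$ does not decrease volume. It sends $\mathcal N$ into the Frobenius ball of radius $2\kappa\sqrt k$, whose volume is at most $(C\kappa/\sqrt k)^{k^2}$. A matrix $K$ uniform in this ball therefore satisfies $I-KD\in\mathcal N$ with probability at least $(c/\kappa)^{k^2}\rho^{k^2/2}$.

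Changing $D$ by at most $\eta=\rho/(5\kappa\Gamma\sqrt k)$ changes $\|P(I-KD)P^{-1}\|$ by less than $\rho/2$. Apply 2.5(ii) to an $\eta$-net of $\mathcal D_\kappa$. Since $\rho^{-2}\le k$, the logarithm of the size of this net is at most $Ck^2(k+\ln\kappa)$, and the claim follows. ∎

**Lemma 4.9 :** Fix $a>0$ and $\Gamma\ge1$. Say that $K$ *fits* $D$ if $\|P(I-KD)P^{-1}\|<a$ for some $P$ with $\|P\|\le1$ and $\|P^{-1}\|\le\Gamma$. Suppose that every $D\in\mathcal D_\kappa$ is fitted by a member of a finite list $\mathcal K$. Then a procedure with $2|\mathcal K|$ states and one observation per step finds a fitting member in a fixed number of steps, without making corrections.

For $\Gamma=1$, fitting means simply $\|I-KD\|<a$.

**Proof :** By compactness there are $\eta>0$ and finitely many admissible pairs $(K,P)$ such that, for each $D$, one pair gives norm less than $a-2\eta$. Choose a finite set of unit vectors $x$ so dense that, for every pair and every $D$, the maximum of $\|P(I-KD)P^{-1}x\|$ over the set is within $\eta$ of the operator norm.

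Without corrections, $\|X_n-\theta_{n+1}\|\le1+\sum_{j\le n}\delta_j$. Take the observation with offset $RP^{-1}x$ and divide it by $R$. For a large prescribed $R$, this determines $\|P(I-KD)P^{-1}x\|$ to within $\eta/2$.

Go through all pairs and all $x$ on a fixed schedule. Accept a pair if all its measured values are below $a-3\eta/2$. Some pair is accepted, and every accepted pair has norm below $a$. It suffices to store the last accepted $K$ and one bit recording whether the current pair has failed. ∎

**Lemma 4.10 :** The procedure 3.3 uses at most

$$\frac{k^2}2\log_2\frac1\rho+Ck\ln\frac{2N}{r-\rho} \tag{4.4}$$

bits. With $q=\rho/r$, its risk on $O(k)$ is at most $15/(1-q^N)$.

**Proof :** The bound (4.4) follows from Lemmas 4.8(i) and 4.9 and from 2.5(i).

Define polynomials by $u_{-2}=u_{-1}=0$, $u_0=1$ and, for $j\ge0$,

$$u_{j+1}(z)=(1-z)u_j(z)+\rho^2zu_{j-1}(z),\qquad p_j(z)=u_j(z)+\rho^2zu_{j-2}(z).$$

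The matrix $Q=KD$ is orthogonal. For each of its eigenvalues $z=e^{i\phi}$ we have $\sin(\phi/2)=\rho\cos\psi$ with $\psi$ real. The roots of $\nu^2-(1-z)\nu-\rho^2z$ are then

$$\nu_\pm=-i\rho\,e^{i\phi/2\pm i\psi},$$

and both have modulus $\rho$. We have $u_j(z)=\sum_{l=0}^j\nu_+^l\nu_-^{j-l}$. Since $\nu_+\nu_-=-\rho^2z$, we also have $p_j(z)=\nu_+^j+\nu_-^j$ for $j\ge1$. As $Q$ is normal,

$$\|u_j(Q)\|\le(j+1)\rho^j,\qquad\|p_j(Q)\|\le2\rho^j,\qquad p_0=1 . \tag{4.5}$$

For $i$ in step $n$, put $\vartheta_i=\theta_{n+1}-D^t\xi$, where $\xi$ is the error of the first observation of that step. Put $z_i=x_i-\vartheta_i$ and $e_i=y_i-Dz_i$, with $z_i=e_i=0$ for $i\le0$. By construction, $\|\tilde y_i-Dz_i\|\le\delta_{n(i)}/N$. Equation (3.3) gives

$$z_i=(I-Q)z_{i-1}+\rho^2Qz_{i-2}+d_i+f_i,\qquad\text{so}\qquad z_i=\sum_{j=0}^{i-1}u_j(Q)(d_{i-j}+f_{i-j}).$$

Here $f_i=-K(e_{i-1}-\rho^2e_{i-2})$, $d_1=z_1$, and $d_i=\vartheta_{i-1}-\vartheta_i$ for $i>1$.

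Note that $\beta_{i-j}\le r^{-j}\beta_i$. The vector $d_i$ vanishes unless $i$ begins a step $n$. In that case its norm is at most $2\delta_n+\delta_{n-1}$, or $\beta_1$ if $i=1$. Hence $\|d_i\|\le3\beta_i/r$.

We claim that $\|e_i\|\le2\beta_i/N$ for all $i$. Suppose this holds for smaller indices. Then $f_1=0$, and $\|f_l\|\le4\beta_{l-1}/N\le4\beta_l/(rN)$ for $2\le l\le i$. By (4.5),

$$\|z_i\|\le\frac{7\beta_i}{r}\sum_{j\ge0}(j+1)q^j\le\frac{7\beta_i}{(r-\rho)^2}.$$

So $\tilde y_i$ lies in the ball covered by the net, and $\|y_i-\tilde y_i\|\le\beta_i/N$. This proves the claim.

Now let $i$ be the last index of step $n$. By (3.3),

$$X_{n+1}-\vartheta_i=f_{i+1}+\rho^2Ke_{i-1}+\sum_{j=1}^ip_j(Q)(d_{i+1-j}+f_{i+1-j}).$$

The term $d_{i+1-j}$ vanishes unless $N$ divides $j$. Using $1-q^N\le N(1-q)$, we obtain

$$\|X_{n+1}-\vartheta_i\|\le\beta_i\Big(\frac6N+\frac8N\sum_{j\ge1}q^j+6\sum_{l\ge1}q^{lN}\Big)\le\frac{14\beta_i}{1-q^N}.$$

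Finally, $\beta_i=\max(r^N\beta_{i-N},\delta_n)$ for $i>N$, and $r^N\delta_{n-1}/\delta_n\to r^N\lambda<1$. Hence $\beta_i=\delta_n$ for all large $n$. Since $\|\vartheta_i-\theta_{n+1}\|\le\delta_n$, the bound on the risk follows. ∎

**Proof of Theorem 4.1 :** (i) Suppose that some procedure has risk $\mathcal R<e^{ck/N}$. Since $k\le ck^2/N$, the number $J$ of Lemma 4.7 satisfies

$$J\le\frac{k^2}N\Big(\frac{1-\varepsilon}2\ln\lambda+c\ln(10\lambda)+c\Big).$$

For small $c$ this gives $(\sqrt J+\sqrt k)^2\le(1-\frac\varepsilon2)\frac{k^2}{2N}\ln\lambda$.

Take $t=\lfloor\varepsilon k/(8N)\rfloor$. For small $c$ we have $t\ge1$ and $\tau\le\varepsilon k/4$. Also $\tau\le(t+1)N$. The exponential in (4.3) is therefore at least $\lambda^{-(1-\varepsilon/4)(t+1)}$, and

$$\mathcal R\ge\tfrac14\lambda^{\varepsilon(t+1)/4-2}\ge\frac1{4\lambda^2}\exp\Big(\frac{\varepsilon^2\ln\lambda}{32}\cdot\frac kN\Big).$$

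Since $k/N\ge1/c$, this exceeds $e^{ck/N}$ for small $c$, a contradiction.

(ii) Apply Lemma 4.10 with $\rho=\lambda^{-(1+\varepsilon/2)/N}$ and $r=\lambda^{-(1+\varepsilon/4)/N}$. Then $q^N=\lambda^{-\varepsilon/4}$, which gives the stated risk. The first term of (4.4) is $(1+\frac\varepsilon2)\frac{k^2}{2N}\log_2\lambda$. Since $r-\rho\ge\lambda^{-2}(1-q^N)/N$, the second is at most $C(\lambda,\varepsilon)k\ln(2N)$. If $N\ln(2N)\le ck$ with $c$ small, their sum is at most $B$. ∎

**Proof of Theorem 4.2 :** Put $F=k^2/(BN)\ge8$. As $B\ge k$, we have $FN\le k$.

For the lower bound, consider a procedure with risk $\mathcal R$. We may assume $\mathcal R\le k$, and then $(\sqrt J+\sqrt k)^2\le CB$ in Lemma 4.7. Take $t=\lfloor F/4\rfloor\ge F/8$, so that $\tau\le FN/2\le k/2$. The exponential in (4.3) is then at least an absolute constant, and $\mathcal R\ge cF$.

For the upper bound, apply Lemma 4.10 with $\rho=2^{-B/k^2}$ and $r=\sqrt\rho$. The first term of (4.4) is $B/2$. The second is $O(k\ln k)$, because $N\le k$ and $r-\rho\ge c/k$. It is therefore at most $B/2$ when the constant in the hypothesis is large. The risk is at most $15/(1-2^{-1/(2F)})\le CF$. ∎

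**Proof of Theorem 4.3 :** Put $\rho=\frac12\lambda^{-1/N}$. Then $\rho^{-2}\le4\lambda^2\le k$. By Lemmas 4.8(ii) and 4.9, the given memory suffices to find and store a matrix $K$ with

$$\|P(I-KD)P^{-1}\|<\rho,\qquad\|P\|\le1,\qquad\|P^{-1}\|\le\Gamma\le4^{4\lambda^2}$$

for some $P$. In particular $\|K\|\le\kappa(1+\Gamma)$.

In each later step, start from $x=X_n$ and repeat $N$ times the following operation: observe $Y$ at $x$ and replace $x$ by $x-KY$. Let $X_{n+1}$ be the result. Then

$$\|PZ_{n+1}\|\le\rho^N(\|PZ_n\|+\delta_n)+2\|K\|\delta_n .$$

Since $\rho^N\lambda\le\frac12$, the risk is at most $2\Gamma(1+2\kappa(1+\Gamma))$. ∎

**Proof of Corollary 4.4 :** Use (1.1) with gain 1 in place of $a/n$, and form $F_n$ from central differences with offsets of length $n\delta_n$. Then $\|F_n-D\|\le\eta_n=\sqrt k/n$, and

$$\|Z_{n+1}\|\le\eta_n(\|Z_n\|+\delta_n)+(1+\eta_n)\delta_n .$$

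So the risk is at most 1.

Now let $B=0$ and $N=o(k)$, and suppose that the risks of some procedures stay bounded along a subsequence. Then $J=O(k)$ in Lemma 4.7, and for each fixed $t$ the exponential in (4.3) tends to 1. The lower limit of these risks is thus at least $t/4$ for every $t$, a contradiction. ∎

**Proof of Corollary 4.5 :** For the lower bound, apply Lemma 4.6 with $D$ Haar distributed, $V$ the stored bits, $J=B\ln2$ and $b=G$.

The upper bound is trivial if $B\ln2\le Ck$. Otherwise put $\rho=\exp(-2(B\ln2-Ck)/k^2)$ and store $K$ from Lemma 4.8(i). The polynomial $p_\tau$ in (4.5) has degree $\tau$ and $p_\tau(0)=1$. So $\pi(z)=(1-p_\tau(z))/z$ is a polynomial of degree $T$, and $x=\pi(KD)Kb$ can be computed with $T$ products. Then $D^{-1}b-x=p_\tau(KD)D^{-1}b$, which has norm at most $2\rho^\tau\|b\|$. ∎

**Remark 4.11 :** The lower bounds hold for every class of regression functions that contains the orthogonal linear maps. They remain true if $S_1$ may depend on $D$. They also remain true for observation errors of any size that are independent of $D$ and the drift, since such errors can be generated from the seed $\omega$.

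The upper bounds show that the counts of bits and observations are sharp, but they are not practical algorithms. The lists are not explicit, and the calibration is very long and uses large offsets. For $\kappa>1$ we have not determined whether an additive term of order $k^2$ is needed in Theorem 4.3.
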